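# The Price of Bayesian Learning in Congestion Games with Unknown Latency Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bayesian load allocation dynamics of Wu, Amin and Ozdaglar in nonatomic congestion games with finitely many candidate latency functions, each a polynomial of degree at most $d$ with nonnegative coefficients. Their tolling mechanism learns the social optimum under a condition that identifies the slopes of the latencies. We ask how much is lost without this condition. We evaluate an allocation rule at its worst fixed point, with all resources observed, by the ratio of expected social cost to expected optimal cost under complete information. For marginal cost tolls the worst-case ratio is exactly $d+1$, which exceeds the price of anarchy. Among deterministic procedures that are continuous in the candidate latencies, the best worst-case ratio is exactly the price of anarchy, and averaging the candidates' optimal loads attains it. Rules tailored to one model can do better. For generic product models we determine their best ratio exactly, and show that its worst case is $(1+o(1))\ln d$.

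**Keywords:** Bayesian learning, Congestion games, Adaptive tolls, Price of anarchy

## 1. Introduction

### 1.1. Learning dynamics

Nonatomic agents route a positive total demand through a network with a finite set of resources $E$ and any number of origin-destination pairs. The feasible load vectors form a polytope $X\subset\mathbb R^E_{\ge0}$. Each parameter $s$ in a finite set $S$ specifies latency functions $(\ell^s_e)_{e\in E}$. The network, the demands and these functions form a *model*. The social cost under $s$ is $C^s(x)=\sum_e x_e\ell_e^s(x_e)$. We denote its minimizer by $z^s$ and its minimum by $V^s$. We write $\mathbb E_\theta$ for the average over $s$ under a belief $\theta\in\Delta(S)$.

We use the dynamics of Wu, Amin and Ozdaglar (2020) with additive noise. The true parameter $s^*$ is drawn from the prior $\theta^1$. In step $k$, each resource with $x_e^k>0$ returns the cost $\ell_e^{s^*}(x_e^k)+\xi_e^k$. The vectors $\xi^k$ are i.i.d. and independent of $s^*$, with mean zero and a positive continuous density. Given an *allocation rule* $g:\Delta(S)\to X$, the state evolves by

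$$\theta^{k+1}(s)=\Pr(s^*=s\mid\text{costs observed in steps }1,\dots,k),\tag{1a}$$

$$x^{k+1}=(1-a^k)x^k+a^kg(\theta^{k+1}).\tag{1b}$$

In the tolled version, (1b) is replaced by

$$\tau^{k+1}=(1-b^k)\tau^k+b^kh(\theta^{k+1}),\qquad x^{k+1}=(1-a^k)x^k+a^k\tilde g(\theta^{k+1},\tau^{k+1}).\tag{2}$$

Here $\tilde g(\theta,\tau)$ is the Wardrop equilibrium load for the latencies $\mathbb E_\theta\ell_e^s+\tau_e$. The toll rule $h$ *induces* the allocation rule $g(\theta)=\tilde g(\theta,h(\theta))$. In particular, the rule

$$g^{opt}(\theta)=\arg\min_{x\in X}\mathbb E_\theta C^s(x)$$

is induced by the *marginal cost toll* $h_e(\theta)=x_e\,\mathbb E_\theta(\ell_e^s)'(x_e)$, evaluated at $x=g^{opt}(\theta)$.

Our standing assumptions are:

**(A1)** *Each $\ell_e^s$ is a polynomial of degree at most $d$, with nonnegative coefficients and a positive linear coefficient.*

**(A2)** *The step sizes are deterministic, lie in $(0,1]$, and satisfy $\sum_ka^k=\sum_kb^k=\infty$.*

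**(A3)** *Allocation rules and toll rules are continuous in $\theta$.*

Under (A1), $V^s>0$, and $z^s$, $g^{opt}$ and $\tilde g$ minimize strictly convex functions. They are therefore unique, and continuous in their arguments and in the coefficients. The next assumption keeps every resource under observation. We impose it only where stated.

**(A4)** *$x_e^1>0$ for all $e$, and $a^k<1$ for all $k$.*

### 1.2. Our contributions and related literature

Wu et al. (2020) prove that under (A4), untolled agents learn the true equilibrium. For marginal cost tolls to learn the true optimum, they also need a *slope condition*, their assumption (A6). It says that a parameter that is indistinguishable from $s^*$ at a load vector has the same latency slopes there. The condition fails when two candidates differ on one resource and their latencies cross transversally at a feasible load. We ask what the mechanism guarantees in that case, and what the best replacement can guarantee.

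In Section 2 we define the *price of learning* of a rule as its worst ratio of expected cost to expected optimal cost at a fixed point. The benchmark is the price of anarchy (Roughgarden, 2003),

$$\alpha_d=\frac1{1-\beta_d},\qquad \beta_d=\max_{0\le t\le1}t(1-t^d)=d(d+1)^{-1-1/d}.$$

Thus $\alpha_1=4/3$, $\alpha_4\approx2.15$, and $\alpha_d\sim d/\ln d$. Under (A1)–(A3) we obtain three results.

- In Section 3 we show that the worst-case price of marginal cost tolls is exactly $d+1$. We also give an example, with one constant latency and sufficiently noisy costs, in which the tolled dynamics is nearly $d+1$ times as costly as the untolled one.
- In Section 4 we show that no procedure that is continuous in the candidate latencies has worst-case price below $\alpha_d$. The rule $\theta\mapsto\mathbb E_\theta z^s$ attains $\alpha_d$, even without (A4), and it is exactly optimal when slopes are identified.
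- In Section 5 we allow the rule to be tailored to the model. For *regular* product models, a generic class, the best price equals a ratio of min-max to max-min social cost. Its worst case is $(1+o(1))\ln d$.

As with the price of anarchy, the lower bounds concern the worst fixed point. Only in Section 3 do we also prove trapping from nonstationary initial states. Schemes that explore outside the form (1)–(2), such as that of Cui, Fazel and Du (2024), are not covered by the lower bounds.

Beliefs that induce uninformative actions are well known in pricing (McLennan, 1984; Harrison, Keskin and Zeevi, 2012), and our trap in Section 3 is of their type. Kaji, Kandori and Yamamoto (2026) show that smooth rules typically fail to learn a slope under Gaussian priors. Wu, Amin and Ozdaglar (2022) give conditions for stability and complete learning in continuous games. These works identify when learning fails. We bound the cost of failure over all networks and optimize the bound over rules.

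Among efficiency bounds, Meir and Parkes (2018) treat agents whose cost functions have a given bias. Ferguson, Brown and Marden (2022) analyze the same belief-based toll under exogenous signals, with additive bounds on parallel links. Nachbar and Xu (2020) relate the price of anarchy to the power of an informed sender. In our setting the information is generated by the allocation itself.

We borrow the inequality (5) from Correa, Schulz and Stier-Moses (2004). The averaging rule is the mean of the sampling rule of Thompson (1933). The belief distortion in Section 5 is related to the cost-biased estimation of Kumar and Becker (1982).

## 2. Fixed Points and the Price of Learning

We first describe the possible limits of the dynamics, and then give a lower bound on optimal costs that is used twice below.

**Definition 1 (Price of learning)** *A belief $\theta$ is **fixed** for $g$ if, for every resource $e$, the value $\ell_e^s(g_e(\theta))$ is the same for all $s$ in the support of $\theta$. It is **weakly fixed** if this holds whenever $g_e(\theta)>0$. The **price of learning** of $g$ is*

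$$\rho(g)=\sup_{\theta\text{ fixed for }g}\frac{\mathbb E_\theta C^s(g(\theta))}{\mathbb E_\theta V^s}.$$

The convergence part of the next proposition is due to Wu et al. (2020). We include a short proof for additive noise.

**Proposition 2** *Under (1), or under (1a) and (2) with induced rule $g$, the pair $(\theta^k,x^k)$ converges with probability 1 to a limit $(\bar\theta,\bar x)$, where $\bar x=g(\bar\theta)$ and $\bar\theta$ is weakly fixed. Under (A4), $\bar\theta$ is fixed and*

$$\mathbb E\,C^{s^*}(\bar x)\le\rho(g)\,\mathbb E\,V^{s^*}.$$

**Proof.** By martingale convergence, $\theta^k$ tends to the conditional law $\bar\theta$ of $s^*$ given all observations. Under (A2), a recursion $u^{k+1}=(1-a^k)u^k+a^kv^k$ with $v^k\to v$ converges to $v$. Applying this to the tolls, if present, and then to the loads gives $x^k\to g(\bar\theta)$.

If $\bar x_e>0$, or if (A4) holds, then $e$ is observed in all late steps. By the strong law of large numbers, its average observed cost tends to $\ell_e^{s^*}(\bar x_e)$. This number is thus determined by the observations, so all $s$ in the support of $\bar\theta$ agree on it. Finally, conditioning on all observations gives, under (A4),

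$$\mathbb E\,C^{s^*}(\bar x)=\mathbb E\big[\mathbb E_{\bar\theta}C^s(\bar x)\big]\le\rho(g)\,\mathbb E\big[\mathbb E_{\bar\theta}V^s\big]=\rho(g)\,\mathbb E\,V^{s^*}.\qquad\blacksquare$$

Conversely, the dynamics (1) never moves if it starts at a fixed belief $\theta$ with load $g(\theta)$.

At a load vector $x$, let $m_e^s=\ell_e^s(x_e)+x_e(\ell_e^s)'(x_e)$ denote the marginal cost. By (A1),

$$\ell_e^s(x_e)\le m_e^s\le(d+1)\,\ell_e^s(x_e).\tag{3}$$

**Lemma 3** *Let $x=g^{opt}(\theta)$ and $p_e=\mathbb E_\theta m_e^s$. If $s\in S$ and $\mu\ge0$ satisfy $\mu p_e\le m_e^s$ for all $e$, then*

$$V^s\ge\sum_{e:\,x_e>0}\frac{\mu p_e}{m_e^s}\,x_e\ell_e^s(x_e).$$

**Proof.** Let $z\in X$. If $x_e>0$, put $t=\mu p_e/m_e^s\in[0,1]$. By convexity,

$$z_e\ell_e^s(z_e)\ge t\,z_e\ell_e^s(z_e)\ge t\,x_e\ell_e^s(x_e)+\mu p_e(z_e-x_e).$$

If $x_e=0$, then $z_e\ell_e^s(z_e)\ge m_e^sz_e\ge\mu p_e(z_e-x_e)$. Sum over $e$ and use the optimality condition $p\cdot(z-x)\ge0$. $\blacksquare$

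## 3. Learning of marginal cost tolls with unknown slopes

Without tolls, the load at a fixed belief is the true equilibrium for every parameter in its support, so the price of learning is at most $\alpha_d$. Marginal cost tolls have a worse guarantee.

**Theorem 4** *In every model, $\rho(g^{opt})\le d+1$. The constant is best possible, even on parallel links.*

**Proof.** Let $\theta$ be fixed and $x=g^{opt}(\theta)$. The number $w_e=x_e\ell_e^s(x_e)$ is the same for all $s$ in the support. By (3), Lemma 3 applies to each such $s$ with $\mu=1/(d+1)$. Jensen's inequality gives $p_e\,\mathbb E_\theta[1/m_e^s]\ge1$ when $x_e>0$. Hence $\mathbb E_\theta V^s\ge\sum_ew_e/(d+1)$.

For tightness, let $n\ge5$ and take parallel links $0,\dots,n$ with demand $D=n^2$. Put $\eta=n^{-3}$ and $\bar q=2/\sqrt n$. Each link $e\ge1$ is either *flat* or *steep*, with respective latencies

$$1-\eta+\eta z\qquad\text{and}\qquad\eta z+(1-\eta)z^d.$$

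Both equal 1 at $z=1$. If the link is flat with probability $q$, we write $\ell^q$ for its expected latency. Its expected marginal cost is

$$M(q,z)=2\eta z+(1-\eta)\big(q+(1-q)(d+1)z^d\big).$$

Let $L=M(\bar q,1)=1+\eta+(1-\eta)(1-\bar q)d$, so that $L\to d+1$ as $n\to\infty$. Link 0 has the known latency $L-2\eta(D-n)+\eta z$.

Let $\theta$ make the links $e\ge1$ flat independently with probability $\bar q$. At $x=(D-n,1,\dots,1)$ all expected marginal costs equal $L$. Therefore $x=g^{opt}(\theta)$, and $\theta$ is fixed. The social cost of $x$ lies between $(D-n)(L-1/n)$ and $DL$.

With probability at least $1-e^{-\sqrt n}$ some link is flat, and routing all demand on it costs at most $D(1+1/n)$. Thus

$$\rho(g^{opt})\ge\frac{(1-1/n)(L-1/n)}{1+1/n+Le^{-\sqrt n}}\longrightarrow d+1.\qquad\blacksquare$$

The loss does not require starting at a fixed point. To show this, we give link 0 the constant latency $L$, which decouples the other links. This is our only result that relaxes (A1). All objectives remain strictly convex on $X$, so Proposition 2 still holds.

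**Proposition 5** *In this modified example, let $a^k\in[a_0,1)$ and $b^k\in[a_0,1]$ for some $a_0>0$. Let the noise be independent across links with density $e^{-|t|/\sigma}/(2\sigma)$, where $\sigma$ is sufficiently large in terms of $n,d,a_0$. Let the prior make the links $e\ge1$ flat independently, with any probabilities in $[\bar q/2,\bar q)$. Run the marginal cost tolls from $x^1=g^{opt}(\theta^1)$ and $\tau^1=h(\theta^1)$.*

*Then $x_e^k<1$ for all $e\ge1$ and all $k$, on every sample path. As $n\to\infty$, the expected limiting social cost is at least $d+1-o(1)$ times that of the untolled dynamics.*

**Proof.** Let $\gamma(q)>0$ solve $M(q,\gamma(q))=L$, and put $r(q)=1-\ell^q(\gamma(q))$. Since $\partial_zM\ge2\eta$, the function $r$ is smooth on $[0,1]$. Let $K$ be a Lipschitz constant for it, and take $\sigma\ge8Kd/(\eta a_0)$.

The conditions $r(q)>0$, $\gamma(q)<1$ and $q<\bar q$ are equivalent. The posterior remains a product. As long as these conditions hold on every link $e\ge1$, a link with posterior $q$ has optimal load $\gamma(q)$ and marginal cost toll $L-1+r(q)$. The toll on link 0 is always zero.

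For one link write $r=r(q^k)$, $u=1-x_e^k$ and $v=\tau_e^k-(L-1)$. We show by induction, for all links together, that

$$0<v\le2r,\qquad 0<u\le4r/\eta.\tag{4}$$

Initially $v=r>0$. Also $0<u\le r/\eta$, because $\ell^q(1)=1$ and $\ell^q$ has slope at least $\eta$.

Use primes for the next step. The two candidate latencies differ by at most $du$ at the current load. The log-odds, and hence $q$, therefore change by at most $du/\sigma$. This gives $r'\ge(1-a_0/2)r>0$. Consequently $(1-c)r\le(1-c/2)r'$ for every $c\in[a_0,1]$, and

$$0<v'=(1-b^k)v+b^kr'\le2r'.$$

Let $\tilde x$ solve $\ell^{q'}(\tilde x)=1-v'$, or let $\tilde x=0$ if there is no nonnegative solution. In both cases $0<1-\tilde x\le v'/\eta$. These loads leave positive demand for link 0, so they form the tolled equilibrium. Hence

$$0<u'=(1-a^k)u+a^k(1-\tilde x)\le4r'/\eta,$$

which proves (4).

The tolled social cost is thus at least $(D-n)L$ in every step. By Proposition 2, the untolled dynamics converges to the true equilibrium. Its latency is at most $1+1/n$ if some link is flat, and at most $L$ otherwise. Its expected cost is therefore at most $D(1+1/n+Le^{-\sqrt n})$. $\blacksquare$

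In this example the tolls keep traffic below the loads at which spare capacity would show. Selfish agents would have discovered it.

## 4. Optimal allocation under continuity in the model

We now ask whether a different formula for tolls or loads has a better guarantee.

**Definition 6 (Continuous procedure)** *A **procedure** assigns an allocation rule to every model. It is **continuous** if, for each network, demand vector, index set $S$ and belief $\theta$, the load $g(\theta)$ is continuous in the coefficients of the latencies.*

Examples include $g^{opt}$, untolled routing, and the rule induced by any toll that is continuous in the coefficients. Another example is

$$g^{av}(\theta)=\sum_{s\in S}\theta(s)z^s,$$

which averages the optima instead of optimizing the average.

**Theorem 7**

*(i) Every weakly fixed belief of $g^{av}$ satisfies $\mathbb E_\theta C^s(g^{av}(\theta))\le\alpha_d\,\mathbb E_\theta V^s$. Hence $\mathbb E\,C^{s^*}(\bar x)\le\alpha_d\,\mathbb E\,V^{s^*}$ from every initial state, without (A4).*

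*(ii) If the parameters in the support of such a belief also have equal slopes on the utilized resources, then $g^{av}(\theta)=z^s$ for each of them.*

*(iii) For every continuous procedure and every $\varepsilon>0$, some model on parallel links has $\rho(g)\ge\alpha_d-\varepsilon$.*

**Proof.** (i) A latency in (A1) is increasing and satisfies $\ell(tx)\ge t^d\ell(x)$ for $t\in[0,1]$. Thus

$$z\ell(z)\ge z\ell(x)-\beta_d\,x\ell(x)\qquad\text{for all }x,z\ge0.\tag{5}$$

Let $x=g^{av}(\theta)$. For $x_e>0$, let $y_e$ be the common value of $\ell_e^s(x_e)$ on the support. Since $\mathbb E_\theta z_e^s=x_e$, (5) gives

$$\mathbb E_\theta\big[z_e^s\ell_e^s(z_e^s)\big]\ge(1-\beta_d)x_ey_e.$$

Summing over $e$ proves the first claim. The second follows by conditioning, as in Proposition 2.

(ii) If $x_e=0$, then $z_e^s=0$ throughout the support. On the other resources the marginal costs have a common value $m_e$. Convexity gives

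$$V^s\ge C^s(x)+\sum_{e:\,x_e>0}m_e(z_e^s-x_e).$$

The last sum has mean zero, so $\mathbb E_\theta V^s\ge\mathbb E_\theta C^s(x)$. Hence $x$ minimizes $C^s$ for every $s$ in the support.

(iii) We make the candidates cross exactly at the load that the procedure selects. Take parallel links $0,\dots,n$ with unit demand. For $c\in X$ put $\hat c_e=\max\{c_e,n^{-2}\}$, and define flat and steep latencies on link $e$ by

$$1+\frac zn\qquad\text{and}\qquad1+\frac zn+\frac{z^d-c_e^d}{\hat c_e^{\,d}}.\tag{6}$$

They satisfy (A1), agree exactly at $z=c_e$, and have coefficients continuous in $c$. Link 0 is known to be steep. Let $\theta$ make the other links flat independently with probability $n^{-1/2}$.

Let $g_c$ be the rule that the procedure assigns to this model. The map $c\mapsto g_c(\theta)$ is continuous from $X$ to itself, so Brouwer's theorem gives a point with $g_c(\theta)=c$. In that model $\theta$ is fixed, with social cost between $1$ and $1+1/n$.

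Let $t$ attain the maximum defining $\beta_d$. If $s$ has a flat link, move to it a fraction $1-t$ of the load of every steep link. This shows

$$V^s\le1+\frac1n-\beta_d\sum_{e\text{ steep}}c_e(c_e/\hat c_e)^d.$$

The same sum taken over all links lies between $1-(n+1)/n^2$ and $1$. Each link is steep with probability at least $1-n^{-1/2}$, and no link is flat with probability at most $e^{-\sqrt n}$. Therefore

$$\mathbb E_\theta V^s\le1+\frac1n-\beta_d\left[\Big(1-\frac1{\sqrt n}\Big)\Big(1-\frac{n+1}{n^2}\Big)-e^{-\sqrt n}\right]\longrightarrow1-\beta_d.\qquad\blacksquare$$

Part (iii) applies to a planner who controls all traffic. The price of anarchy thus appears without any selfishness, and untolled routing is already optimal in the worst case. The rule $g^{av}$ matches that guarantee. By (ii), it also converges to the true optimum under (A4) and the slope condition.

Any allocation rule $g$, including $g^{av}$, is induced by the subsidies $h_e(\theta)=-\mathbb E_\theta\ell_e^s(g_e(\theta))$, which make every route cost zero at $g(\theta)$. In an acyclic network these can be turned into nonnegative tolls. Add to each link the difference between the potentials of its head and its tail, where the potential is a large multiple of a topological numbering. All routes of an origin-destination pair then change by the same amount.

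## 5. Allocation rules tailored to the model

Finally, we fix the model and optimize over all rules satisfying (A3).

A *product model* has $S=\prod_eS_e$, where $S_e$ is a finite set of candidate latencies for resource $e$. Beliefs may still be correlated across resources. A *box* is a nonempty set $T=\prod_eT_e$ with $T_e\subseteq S_e$.

The marginals of a belief form a point $q$ of the polytope $Q=\prod_e\Delta(S_e)$. The faces of $Q$ correspond to boxes. The relative interior of the face of $T$ is the set $Q_T$ of points with $\operatorname{supp}q_e=T_e$ for all $e$. We identify $q$ with the product belief that has these marginals.

**Definition 8 (Gap and regularity)** *The **gap** of a box $T$ is*

$$G(T)=\frac{\min_{x\in X}\max_{s\in T}C^s(x)}{\max_{s\in T}\min_{x\in X}C^s(x)},$$

*and $G^*=\max_TG(T)$. A product model is **regular** if each $Q_T$ contains at most one fixed belief of $g^{opt}$.*

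The gap compares routing before and after an adversary reveals the latencies, as in adjustable robust optimization (Ben-Tal et al., 2004). Although it involves no beliefs, it determines the best price of learning.

**Theorem 9** *In every product model, every allocation rule has $\rho(g)\ge G^*$. In a regular product model,*

$$\inf_g\rho(g)=G^*,$$

*and the infimum is approached by rules that select $z^s$ when $s$ is known.*

**Proof.** *Lower bound.* Fix a box $T$. To each $q\in\prod_e\Delta(T_e)$ associate the set

$$\prod_e\Delta\Big(\arg\max_{\ell\in T_e}\ell\big(g_e(q)\big)\Big).$$

This correspondence has nonempty convex values and, by (A3), a closed graph. Kakutani's theorem gives a point $q$ in its own image. On every resource, all latencies in the support of $q_e$ are maximal at $x=g(q)$, and hence equal. So $q$ is a fixed belief, and

$$\mathbb E_qC^s(x)=\max_{s\in T}C^s(x)\ge\min_{z\in X}\max_{s\in T}C^s(z).\tag{7}$$

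Since $\mathbb E_qV^s\le\max_{s\in T}V^s$, we obtain $\rho(g)\ge G(T)$.

*Upper bound.* If $q\in Q_T$ is fixed for $g^{opt}$ with load $x$, then for all $z\in X$,

$$\max_{s\in T}C^s(x)=\mathbb E_qC^s(x)\le\mathbb E_qC^s(z)\le\max_{s\in T}C^s(z).\tag{8}$$

Thus $x$ is the unique minimizer of the strictly convex function $\max_{s\in T}C^s$.

We distort beliefs so that learning can stop at this load only when the costliest parameter of $T$ is nearly certain. For each box $T$, let $\bar q_T\in Q_T$ be the fixed belief of $g^{opt}$ if there is one, and any point of $Q_T$ otherwise. Let $s_T$ maximize $V^s$ over $T$. Choose $q_T\in Q_T$ so that each of its marginals puts mass at least $1-\varepsilon/|E|$ on the corresponding component of $s_T$.

The simplices spanned by $q_{T_0},\dots,q_{T_j}$, over chains $T_0\subsetneq\dots\subsetneq T_j$, triangulate $Q$. This is the barycentric subdivision with displaced centers. The points $\bar q_T$ give a second triangulation with the same combinatorial structure. Hence $q_T\mapsto\bar q_T$ extends to a piecewise affine homeomorphism $\psi$ of $Q$ that preserves each $Q_T$. Define

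$$g(\theta)=g^{opt}(\psi(q)),\qquad q=\text{the marginals of }\theta.$$

This rule is continuous. It selects $z^s$ when $s$ is known, because $\psi$ fixes the vertices of $Q$.

Let $\theta$ be fixed for $g$, with marginals $q\in Q_T$. All functions in $T_e$ agree at $g_e(\theta)$, so $\psi(q)\in Q_T$ is fixed for $g^{opt}$. Regularity gives $\psi(q)=\bar q_T$, and so $q=q_T$. By a union bound, $\theta(s_T)\ge1-\varepsilon$, and therefore $\mathbb E_\theta V^s\ge(1-\varepsilon)\max_{s\in T}V^s$. By (8), the social cost at $g(\theta)$ is the numerator of $G(T)$. Hence $\rho(g)\le G^*/(1-\varepsilon)$. $\blacksquare$

Regularity is generic, and it covers the models that defeat continuous procedures.

**Lemma 10** *Fix the network, the demands, and the nonconstant coefficients of the functions in each $S_e$. For Lebesgue-almost every choice of their constant terms, the product model is regular. The models (6) are also regular, for every $c\in X$.*

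**Proof.** Call $t\ge0$ a *crossing* of $e$ if two functions in $S_e$ agree at $t$. A given number is a crossing only for a null set of constant terms. Almost surely there are finitely many crossings, and the following two properties hold.

(a) *Each crossing is positive and involves exactly two functions, whose slopes differ there.* Two functions with the same nonconstant part almost surely never meet. For any other pair, the points of equal slope form a finite set that does not depend on the constant terms. Once the constants of a pair are given, a third function passes through one of their crossings for only finitely many values of its constant.

(b) *If a nonzero linear form in $(x_e)_{e\in A}$ is constant on a face $F$ of $X$, then no $x\in F$ has $x_e$ at a crossing for all $e\in A$.* Fix one such form for each of the finitely many pairs $(A,F)$, and pick a resource with a nonzero coefficient in it. Given the constants of all other resources, a violation forces this resource to have a crossing in a prescribed finite set. By Fubini's theorem this is a null event.

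Now let $q,q'\in Q_T$ be fixed for $g^{opt}$. By (8) they have the same load $x$. Let $F$ be the face containing $x$ in its relative interior, and let $A=\{e:|T_e|\ge2\}$. Then $x_e$ is a crossing for each $e\in A$. The expected marginal cost vectors $p$ and $p'$ agree outside $A$, and by optimality both define linear forms that are constant on $F$. Property (b) gives $p=p'$, and (a) then gives $q=q'$.

In the models (6), the box $T$ again determines $x$. Some link has $x_e\ge c_e$ and $x_e>0$, so the common expected marginal cost of the used links exceeds 1. Every latency is at most 1 at zero load, so every link is used. The known link 0 therefore determines the common marginal cost. On a link with $|T_e|=2$ we have $c_e=x_e>0$ and the two slopes differ, so this cost determines $q_e$. $\blacksquare$

It remains to find how large the gap can be.

**Theorem 11** *Every product model satisfies*

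$$G^*\le\frac{d+1}{d}\ln(d+1).$$

*As $d\to\infty$, there are open sets of models on parallel links, with at most two candidates per link, on which $G^*\ge(1-o(1))\ln d$. Hence the supremum of $\inf_g\rho(g)$ over regular product models is $(1+o(1))\ln d$.*

**Proof.** *Upper bound.* Fix $T$, and take the fixed belief $q$ in (7) for the rule $g^{opt}$. Let $x$ be its load and $p_e=\mathbb E_qm_e^s$. Let $w_e$ be the common value of $x_e\ell_e^s(x_e)$ on the support. By (7), the numerator of $G(T)$ is at most $\sum_ew_e$.

Let $m_e^-\le p_e\le m_e^+$ be the smallest and largest marginal costs in the support of $q_e$, and put $\mu_0=1/(d+1)$. By (3), $m_e^-\ge\mu_0m_e^+$. So $r_e=m_e^-/p_e$ lies in $[\mu_0,1]$ whenever $x_e>0$.

For $\mu\in[\mu_0,1]$, build a parameter in $T$ as follows. On resource $e$, take a latency from the support with marginal cost $m_e^-$ if $\mu p_e\le m_e^-$, and one with marginal cost $m_e^+$ otherwise. Lemma 3 applies to this parameter and gives

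$$\max_{s\in T}V^s\ge\sum_{e:\,x_e>0}w_e\,\frac{\mu}{r_e}\Big(\mathbf 1_{\{\mu\le r_e\}}+\mu_0\mathbf 1_{\{\mu>r_e\}}\Big).$$

Integrate against $d\mu/\mu$ over $[\mu_0,1]$. The coefficient of $w_e$ becomes

$$\frac{(r_e-\mu_0)+\mu_0(1-r_e)}{r_e}=1-\mu_0,$$

whatever the value of $r_e$. Thus $\ln(d+1)\max_{s\in T}V^s\ge\frac d{d+1}\sum_ew_e$.

*Lower bound.* For $d\ge3$ put $K=d/\ln^2d$, $\delta=(\ln d)/d$ and $\lambda=K^{1/n}$. Take parallel links $0,\dots,n$ with demand $D=\sum_{i=0}^n\lambda^i$. Link $i$ is flat with latency $\lambda^{-i}$, or steep with latency $\lambda^{-i}(z/\lambda^i)^d$. Link 0 is known to be flat. We restore (A1) at the end.

The worst-case total cost on link $i$ is a convex function of its load. At load $\lambda^i$ it equals 1. It also has 1 as a subgradient there, because $\lambda^{-i}\le1\le(d+1)\lambda^{-i}$. These loads therefore minimize the worst-case social cost, and the numerator of $G(S)$ is $n+1$.

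Given any $s$, let $j$ be the largest index of a flat link. Move to link $j$ all load of the links $i<j$, and a fraction $\delta$ of the load of each link $i>j$. Using $D\le K\lambda/(\lambda-1)$, we obtain

$$V^s\le\sum_{i\le j}\lambda^{i-j}+\delta D+n(1-\delta)^{d+1}\le\frac{\lambda}{\lambda-1}(1+\delta K)+\frac nd.$$

As $n\to\infty$, we have $(n+1)(\lambda-1)/\lambda\to\ln K$. Hence

$$\limsup_{n\to\infty}\frac1{G(S)}\le\frac{1+1/\ln d}{\ln d-2\ln\ln d}+\frac1d=\frac{1+o(1)}{\ln d}.$$

For fixed $n$, the gap is continuous in the coefficients. Increasing all of them slightly gives an open set of models that satisfy (A1) and the same asymptotic bound. By Lemma 10 this set contains regular models, and Theorem 9 gives the last claim. $\blacksquare$

On regular product models, the best worst-case price is thus asymptotic to $\ln d$ for tailored rules and to $d/\ln d$ for continuous procedures. For product models that are not regular, our results place $\inf_g\rho(g)$ between $G^*$ and $\alpha_d$, and we do not determine it.
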